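# Batched Constrained Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *batched* learner receives feedback only a few times over $T$ rounds. In stochastic multi-armed bandits (MABs), $\Theta(\log\log T)$ batches are necessary and sufficient for $\widetilde O(\sqrt{KT})$ regret. We determine what $B$ batches can achieve when the learner also faces *unknown constraints*. For $K>2B$ arms, we give the minimax rate of regret and constraint violation, up to logarithmic factors, as a function of $B$, $K$, $T$ and the Slater margin. With no margin, the optimal exponent of $T$ is $\frac23,\frac8{13},\frac{10}{17},\frac47$ for $B=3,4,5,6$, and $\frac12+\frac{1+o(1)}{4B}$ in general. A single constraint can therefore raise the number of batches needed for $\widetilde O(\sqrt{KT})$ guarantees to $\Theta(\log T/\log\log T)$. Our algorithm combines optimism with dynamic epochs, and it extends to hard constraints, linear bandits and constrained MDPs.

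## 1 Introduction

Many sequential experiments cannot be revised after every observation. A clinical trial has a few interim analyses, and a deployed policy may need a review before each update. In such cases, the number of revisions matters as much as the number of samples.

*Batched* MABs model this restriction. The learner splits $T$ rounds into $B$ batches and sees the outcomes of a batch only when it ends. Without constraints, the optimal regret has exponent $1/(2-2^{1-B})$ in $T$ (Perchet et al., 2016; Gao et al., 2019). Thus about $\log\log T$ batches are nearly as good as full adaptivity.

The same applications usually impose *constraints*, such as a limit on average toxicity, whose costs must be learned together with the rewards. Fully adaptive optimistic algorithms keep both regret and violation at $\widetilde O(\sqrt T)$, even when no strategy is strictly feasible (Efroni et al., 2020; Gangrade et al., 2024). To our knowledge, it has remained open how much adaptivity this takes. We settle the following question:

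*"What are the best regret and violation attainable with $B$ batches when the constraints are unknown?"*

### 1.1 Original Contributions

Optimal batched algorithms rely on eliminating arms. In their study of replicability, Bollini et al. (2026) observed that elimination is unsuited to constraints, because a discarded strategy can become optimal once its competitors prove infeasible. Their remedy is to optimize over an optimistic feasible set and to revise the strategy only at the end of *dynamic epochs*, whose lengths depend on the history. We apply this idea to batch complexity.

Our algorithm, `DEBIT` (Dynamic Epochs with Budgeted InformaTion), uses the optimistic value to certify which batches cost at most a given budget. It then plays a certified batch that covers all the others.

To state its rate, let $\lambda\ge0$ be a lower bound on the Slater margin, with $1/0=\infty$. For $B\ge3$ and $N\ge1$, define

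$$
\Psi_B(N,\lambda):=\min_{\substack{p+q=B\\ p\ge0,\ q\ge2}}\ \min\left\{\Big(\frac{N^q}{\lambda}\Big)^{\frac1{2q-2^{-p}}},\ \ N^{\frac{q+1}{2q+1-2^{-p}}}\right\},\tag{1}
$$

where $p,q$ are integers. Our main result is that, under *soft* constraints, the minimax value of the larger of regret and violation is

$$\widetilde\Theta\big(K\,\Psi_B(T/K,\lambda)\big).$$

The upper bound forbids cancellations between rounds. The lower bound allows them, uses one constraint, and covers data-dependent batch lengths. The resulting exponents of $T$ are as follows.

| Batches $B$ | 3 | 4 | 5 | 6 | large $B$ |
|---|---|---|---|---|---|
| No constraints (known) | 4/7 | 8/15 | 16/31 | 32/63 | $\frac12+\Theta(2^{-B})$ |
| Constraints, $\lambda=0$ | 2/3 | 8/13 | 10/17 | 4/7 | $\frac12+\frac{1+o(1)}{4B}$ |

Consequently, for $3\ln T\le K\le\sqrt T$, guarantees of order $\widetilde O(\sqrt{KT})$ take

$$\Theta\Big(\log\log T+\frac{\log\min\{1/\lambda,T\}}{\log\log T}\Big)$$

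batches. `DEBIT` attains this number without knowing $\lambda$.

We also treat *hard* constraints, where $O(\log\log T)$ batches recover the usual $\widetilde O(\sqrt{KT}/\lambda)$ regret, and we extend the algorithm to linear bandits and tabular MDPs.

The lower bound assumes $K>2B$ and $\lambda\le1/20$. Some condition on $K$ is needed (Theorem 3.2), and we do not determine the exact rate for $K\le2B$.

### 1.2 Related Works

Cesa-Bianchi et al. (2013) showed that $O(\log\log T)$ phases suffice for stochastic MABs. Perchet et al. (2016) found the trade-off between batches and regret for two arms. Gao et al. (2019) extended it to $K$ arms and adaptive batch lengths, and the first $p$ steps of our lower bound follow their argument. Doubly logarithmic bounds also hold for linear bandits with stochastic contexts, whereas adversarial contexts require nearly logarithmically many updates (Ruan et al., 2021). For unconstrained MDPs, see Qiao et al. (2022) and Zhang et al. (2022). Simchi-Levi et al. (2019) study knapsack constraints with few *action switches*, which is a different resource.

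On the side of constraints, Pacchiano et al. (2021) ensure safety in every round given a strictly safe action. Efroni et al. (2020), Gangrade et al. (2024) and Zhou (2026) obtain square-root regret and violation without a margin. The closest work is Bollini et al. (2026), whose epochs end when a pull count doubles, as in Jaksch et al. (2010). Their $O(K\log T)$ epochs are the best batch bound we know of for margin-free square-root guarantees. We know of no earlier lower bound beyond the unconstrained one.

Two further ideas are borrowed. Covering a set of strategies by one design goes back to Kiefer and Wolfowitz (1960) and, for policies, to Dudík et al. (2011). Paying for exploration with surplus reward appears in conservative bandits (Wu et al., 2016).

## 2 Preliminaries

### 2.1 Constrained MABs

There are $K\ge2$ arms, $m$ constraints and $T\ge K$ rounds. At round $t$, the learner picks a strategy $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$. Arm $a$ produces a reward and $m$ costs in $[0,1]$, independently across rounds, with unknown means $r(a)$ and $g_i(a)$.

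Given known thresholds $\alpha_i\in[0,1]$, a strategy is *safe* if $g_i^\top x\le\alpha_i$ for all $i$. We assume that one exists, and we let $\mathrm{OPT}$ be the largest value of $r^\top x$ among safe strategies. The *margin* of an instance is $\max_x\min_i(\alpha_i-g_i^\top x)\in[0,1]$.

**Soft Constraints.** Regret and violation are

$$R_T:=\sum_t(\mathrm{OPT}-r^\top x_t),\qquad V_T:=\max_i\sum_t(g_i^\top x_t-\alpha_i).$$

We write $R_T^+$ and $V_T^+$ for the larger quantities in which each summand is replaced by its positive part.

**Hard Constraints.** Here all the strategies $x_t$ must be safe, with high probability. Only in this setting do we use the following assumption.

**Assumption 2.1.** The learner knows $\lambda>0$ and $x^\diamond\in\Delta_K$ such that $g_i^\top x^\diamond\le\alpha_i-\lambda$ for all $i$.

### 2.2 Batches in Learning

**Definition 2.2 ($B$-batch algorithm).** The rounds are split into at most $B$ consecutive batches, and the rewards and costs of a batch are revealed when it ends. The strategies and the decisions to end a batch may depend on internal randomness, on past actions, and on the feedback of completed batches.

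Throughout, $\delta\in(0,1)$ is a failure probability, $N:=T/K$, and $\iota:=\ln((2m+3)KT/\delta)$.

## 3 Warm-Up: MABs with Few Arms

This section introduces the algorithm and gives a first bound, which is useful when $K$ is small.

### 3.1 Beyond Doubling

A doubling rule ends an epoch once some arm has been sampled enough. This can waste batches in two ways. A strategy whose means are known to accuracy $w$ can be played for $G/w$ rounds at cost $G$, which may far exceed a doubling. Moreover, one optimistic strategy may explore only a few arms.

We instead describe a batch by a *plan* $z\in\mathbb R^K_{\ge0}$, whose entries are expected numbers of pulls. The plans certified to cost at most $G$ form a polyhedron. Maximizing a logarithmic objective over it yields one plan that covers all the others up to a factor $K$.

### 3.2 Algorithm

After $h$ batches, the algorithm holds intervals $[\underline r_h(a),\overline r_h(a)]$ and $[\underline g_{h,i}(a),\overline g_{h,i}(a)]$ for the means. They all start as $[0,1]$.

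> **Algorithm 1: `DEBIT` with budget $G>0$.** For $h=0,1,\dots$, while $n>0$ rounds remain:
>
> 1. Set $\mathcal X_h:=\{x\in\Delta_K:\underline g_{h,i}^\top x\le\alpha_i\ \forall i\}$ and $U_h:=\max_{x\in\mathcal X_h}\overline r_h^\top x$.
> 2. Set
> $$\mathcal Z_h:=\{z\ge0:\ (U_h\mathbf 1-\underline r_h)^\top z\le G,\ \ (\overline g_{h,i}-\alpha_i\mathbf 1)^\top z\le G\ \ \forall i\}.$$
> 3. If some $z\in\mathcal Z_h$ has $\|z\|_1=n$, play $z/n$ for $n$ rounds and stop.
> 4. Otherwise, let $z_h$ maximize $\sum_a\ln(1+z(a))$ over $\mathcal Z_h$. Play $z_h/\|z_h\|_1$ for $\lceil\|z_h\|_1\rceil$ rounds.
> 5. For each arm pulled $n_a\ge1$ times in this batch, intersect each of its intervals with the interval of radius $\sqrt{\iota/(2n_a)}$ around the corresponding batch average.

The set $\mathcal Z_h$ is convex and contains all small nonnegative vectors. Hence, if Step 3 fails, every plan has $\|z\|_1<n$ and Step 4 is well defined.

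If an interval or $\mathcal X_h$ becomes empty, the algorithm finishes with an arbitrary strategy. When a limit $B$ is prescribed, it extends batch $B$ to the horizon. Neither exception occurs on the event used in our analysis.

**Lemma 3.1.** *With probability at least $1-\delta$, each batch adds at most $G+1$ to each of $R_T^+$ and $V_T^+$.*

It remains to count the batches. Tracking one arm at a time gives the following result.

**Theorem 3.2.** *Let $G=\sqrt{18\iota K^3T}$. With probability at least $1-\delta$, `DEBIT` uses at most $K\lceil\log_2\log_2T\rceil+1$ batches.*

## 4 Batching in MABs with Soft Constraints

### 4.1 Upper Bound

We first explain informally why the factor $K$ in Theorem 3.2 can be removed, ignoring the dependence on $K$ in the sample sizes.

Suppose that each arm is either safe or infeasible by $\varepsilon\approx G/T$. Call the gap between its reward and the largest reward its *depth*. Testing an arm takes $\varepsilon^{-2}$ pulls, which is too expensive for a deep arm while a shallow one may still be safe.

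Now suppose that all arms of depth less than $b$ have been found infeasible. The top arm is then known to earn about $b$ *more* than $\mathrm{OPT}$, and the violation budget allows $G/\varepsilon$ pulls of it. This surplus pays for tests down to depth $G\varepsilon b$. The tested depth thus grows by a factor of about $G^2/T$ per batch.

`DEBIT` exploits this automatically, because $\mathcal Z_h$ admits strategies already known to be infeasible. The next lemma makes the argument precise for arbitrary instances. Its parameter $p$ counts batches spent on accuracy, and $q$ counts batches spent on depth.

**Lemma 4.1.** *Let the margin be at least $\lambda$. Set $D=9\iota K$, $\varepsilon=G/T$, $\kappa=3D/G$ and $\theta=\varepsilon/\kappa$. Suppose that $\theta\ge1$ and that integers $p\ge0$, $q\ge1$ satisfy*

$$\theta^q\,\kappa^{2^{-p}}\ \ge\ 1+\frac1{\lambda+\varepsilon}.$$

*Then, on the event of Lemma 3.1, `DEBIT` uses at most $p+q$ batches.*

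**Theorem 4.2.** *Let the margin be at least $\lambda\in[0,1]$. Each statement below holds with probability at least $1-\delta$.*

*(a) For $B\ge3$ and $G=9\sqrt\iota\,K\,\Psi_B(N,\lambda)$, `DEBIT` uses at most $B$ batches, and*

$$\max\{R_T^+,V_T^+\}\le B\big(9\sqrt\iota\,K\,\Psi_B(N,\lambda)+1\big).$$

*(b) For $\theta\ge2$ and $G=\sqrt{3\theta DT}$, `DEBIT` uses at most $\lceil\log_2\log_2T\rceil+\lceil\log_\theta(4\chi)\rceil$ batches, where $\chi:=\min\{1/\lambda,\sqrt T\}$.*

The budget in (b) does not depend on $\lambda$, so the number of epochs adapts to the unknown margin.

### 4.2 Lower Bound

**Theorem 4.3.** *There is a universal $c>0$ with the following property. Let $B\ge3$, $T\ge K>2B$ and $\lambda\in[0,1/20]$. For every $B$-batch algorithm, there is a Bernoulli instance with one constraint and margin at least $\lambda$ on which*

$$\mathbb E\big[\max\{R_T,V_T,0\}\big]\ \ge\ c\,B^{-5/2}\,K\,\Psi_B(N,\lambda).$$

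Taking $\delta=1/T$, Theorems 4.2(a) and 4.3 differ by a factor $O(B^{7/2}\sqrt\iota)$. This is polylogarithmic in the relevant range, since $\Psi_B=O(\sqrt N)$ once $B\ge\ln N$.

**Corollary 4.4.** *Let $3\ln T\le K\le\sqrt T$, $1\le m\le T$ and $\lambda\le1/20$. The number of batches necessary and sufficient to guarantee $\mathbb E[\max\{R_T^+,V_T^+\}]\le\sqrt{KT}\,\mathrm{polylog}(T)$ on all instances with margin at least $\lambda$ is $\Theta(\log\log T+\log\chi/\log\log T)$.*

## 5 Batching in MABs with Hard Constraints

Following Bollini et al. (2026), we enforce safety by mixing with $x^\diamond$. The algorithm `DEBIT-H` is Algorithm 1 with

$$\mathcal Z_h:=\big\{z+sx^\diamond:\ z\ge0,\ s\ge0,\ (U_h\mathbf 1-\underline r_h)^\top z+s\le G,\ \ (\overline g_{h,i}-\alpha_i\mathbf 1)^\top z\le\lambda s\ \ \forall i\big\}.$$

**Theorem 5.1.** *Under Assumption 2.1, let $B\ge2$ and $G=9\sqrt\iota\,K\,N^{1/(2-2^{1-B})}/\lambda$. With probability at least $1-\delta$, `DEBIT-H` uses at most $B$ batches, plays only safe strategies, and has $R_T^+\le B(G+1)$.*

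Thus $O(\log\log T)$ batches give the $\widetilde O(\sqrt{KT}/\lambda)$ regret that Pacchiano et al. (2021) obtain with full adaptivity. The extra batches in Corollary 4.4 are needed only for guarantees that do not deteriorate as $\lambda\to0$.

## 6 Batching in Linear Bandits and MDPs

In a *linear* instance, the arms have known features $\phi_a$ spanning $\mathbb R^d$, and all the means are unknown linear functions of $\phi_a$.

**Theorem 6.1.** *Consider linear instances with margin at least $\lambda$, and let $B\ge3$. For any number of arms and any $T\ge d$, a $B$-batch algorithm attains, with probability at least $1-\delta$,*

$$\max\{R_T^+,V_T^+\}\le B\big(9\sqrt\iota\,d\,\Psi_B(T/d,\lambda)+8\iota d+1\big).$$

Theorem 4.3 with $K=d$ shows that this is tight up to logarithmic factors when $d>2B$ and $\lambda\le1/20$.

In a *constrained MDP*, a round is an episode of $H$ steps from a fixed initial state, with $S$ states, $A$ actions and unknown transitions. Per-step rewards and costs lie in $[0,1/H]$, and the feedback includes the trajectory. The arms are the deterministic Markov policies, whose mixtures attain the values of all policies.

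**Theorem 6.2.** *For constrained MDPs with margin at least $\lambda\ge0$, an algorithm that does not know $\lambda$ attains $\max\{R_T^+,V_T^+\}=\widetilde O(\mathrm{poly}(S,A,H)\sqrt T)$ with $H+O(\log\log T+\log\chi/\log\log T)$ batches, with probability at least $1-\delta$.*

Corollary 4.4 with $S=H=1$ and $A=\lceil3\ln T\rceil$ shows that the dependence of this batch bound on $T$ and $\lambda$ is optimal. We do not optimize the polynomial or claim computational efficiency for MDPs.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Bollini, G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi. Replicable constrained bandits. arXiv:2602.14580, 2026.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
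- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- A. Gangrade, T. Chen, V. Saligrama. Safe linear bandits over unknown polytopes. *COLT*, 2024.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.
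- D. Simchi-Levi, Y. Xu, J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067, 2019.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
- Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## Appendix A: Additional Notation

An index $h$ is *open* if the algorithm reaches it and the test in Step 3 fails. A run with more than $B$ batches has $0,\dots,B-1$ all open.

Let $\zeta_h(a)$ be the largest length among the $m+1$ intervals of arm $a$, and let $x_h^\circ\in\mathcal X_h$ attain $U_h$. Define

$$w_h(x):=\zeta_h^\top x,\qquad w_h:=w_h(x_h^\circ),\qquad \mathrm{gap}_h(x):=U_h-\overline r_h^\top x.$$

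The intervals are nested, so $\mathcal X_h$, $U_h$ and $\zeta_h$ are nonincreasing in $h$.

**Definition A.1 (Clean Event).** The event $\mathcal E$ holds if every interval contains its mean and, for every open index $h$ other than the last index of the run,

$$\sum_az(a)\,\zeta_{h+1}(a)^2\le D\qquad\text{for all }z\in\mathcal Z_h.\tag{2}$$

For MABs, $D=9\iota K$. On $\mathcal E$, all safe strategies lie in $\mathcal X_h$, and $U_h\ge\mathrm{OPT}$.

For $x\in\mathcal X_h$, the definitions give

$$U_h-\underline r_h^\top x\le\mathrm{gap}_h(x)+w_h(x),\qquad \overline g_{h,i}^\top x-\alpha_i\le w_h(x).\tag{3}$$

In Algorithm 1, $w_h\le G/T$ therefore implies $Tx_h^\circ\in\mathcal Z_h$. Hence

$$w_h>G/T\quad\text{at every open index}.\tag{4}$$

In particular, if $G\ge T$, there is only one batch.

## Appendix B: Proofs Omitted from Section 3

**Proof of Lemma 3.1.** We first show that $\mathbb P(\mathcal E)\ge1-\delta$. Condition on the history at an open index $h$. The count $n_a$ is binomial with mean $\mu_a\ge z_h(a)$.

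Given the actions, Hoeffding's inequality shows that each new interval misses its mean with probability at most $2e^{-\iota}$. If $\mu_a\ge8\iota$, a Chernoff bound gives $n_a\ge\mu_a/2$ except with probability $e^{-\iota}$. Over all arms and at most $T$ batches, these failure probabilities sum to at most $\delta$.

Suppose that no failure occurs. If $\mu_a\ge8\iota$, then $\zeta_{h+1}(a)^2\le4\iota/\mu_a$. Otherwise, $\zeta_{h+1}(a)\le1$ and $1+\mu_a\le9\iota$. In both cases,

$$\zeta_{h+1}(a)^2\le\frac{9\iota}{1+z_h(a)}.$$

First-order optimality of $z_h$ gives, for every $z\in\mathcal Z_h$,

$$\sum_a\frac{z(a)}{1+z_h(a)}\le\sum_a\frac{z_h(a)}{1+z_h(a)}\le K.$$

The last two displays prove (2).

On $\mathcal E$, a batch with plan $z\in\mathcal Z_h$ has per-round regret and violation at most $\min\{1,G/\|z\|_1\}$. It lasts at most $\|z\|_1+1$ rounds, which proves the lemma. ∎

**Proof of Theorem 3.2.** Work on $\mathcal E$, assume $G<T$, and note that $G^2=2DK^2T$. At each open index $h$, select an arm $a$ with $x_h^\circ(a)\zeta_h(a)\ge w_h/K$. By (3), the plan $(G/w_h)x_h^\circ$ lies in $\mathcal Z_h$, and its entry at $a$ is at least $G/(K\zeta_h(a))$.

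Put $f_h(a):=G\zeta_h(a)/(DK)$, which is nonincreasing and starts below $T$. For the selected arm, (4) gives $f_h(a)>2$. If the run continues, (2) gives $f_{h+1}(a)\le\sqrt{f_h(a)}$. Each arm is therefore selected at most $\lceil\log_2\log_2T\rceil$ times. ∎

## Appendix C: Proofs Omitted from Section 4

Write $\Psi=\Psi_B(N,\lambda)$. Every candidate in (1) is at least $\sqrt N$, and $p=0$ gives $\Psi\le N^{2/3}$. Rearranging (1), every admissible pair $(p,q)$ satisfies

$$\Big(\frac{\Psi^2}N\Big)^q\le\Psi^{2^{-p}}\min\Big\{\frac1\lambda,\frac N\Psi\Big\},\quad\text{with equality for a minimizing pair.}\tag{5}$$

### C.1 Upper Bound

We work on $\mathcal E$. For an open index $h$, define

$$\gamma_h:=\max\Big\{1,\ \max_{j\le h}\frac{U_j-U_h}{w_j}\Big\}.$$

This measures the surplus reward per unit of violation that earlier optimistic strategies offer.

**Lemma C.1.** *Let the margin be at least $\lambda$. If $w_j>0$, then $U_j-\mathrm{OPT}\le w_j+w_j/(w_j+\lambda)$. Consequently, $\gamma_h\le1+1/(\lambda+\varepsilon)$.*

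**Proof.** By (3), $x_j^\circ$ has reward at least $U_j-w_j$ and violates each constraint by at most $w_j$. Mix it with a strategy attaining the margin, giving the latter weight $\sigma=w_j/(w_j+\lambda)$. The mixture is safe and has reward at least $U_j-w_j-\sigma$. This proves the first claim. The second follows from $U_h\ge\mathrm{OPT}$ and (4). ∎

**Lemma C.2.** *If $h$ and $h+1$ are open, then every $x\in\mathcal X_h$ satisfies*

$$w_{h+1}(x)^2\le\kappa\,\max\{w_h(x),\ \mathrm{gap}_h(x)/\gamma_h\}.$$

**Proof.** Let $\omega$ be the maximum on the right. If $\omega=0$, then $w_{h+1}(x)\le w_h(x)=0$. Otherwise, let $j\le h$ maximize $u:=(U_j-U_h)/w_j$, so that $\gamma_h\le1+u$. Applying (3) at index $j$ and using nestedness,

$$U_h-\underline r_h^\top x_j^\circ\le(1-u)w_j,\qquad \overline g_{h,i}^\top x_j^\circ-\alpha_i\le w_j.$$

Consider the plan

$$z:=\frac G3\Big(\frac x\omega+\frac{x_j^\circ}{w_j}\Big).$$

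By (3), its certified violation is at most $2G/3$. Its certified regret is at most $\frac G3(\gamma_h+1+1-u)\le G$. Thus $z\in\mathcal Z_h$. Jensen's inequality and (2) now give

$$w_{h+1}(x)^2\le\sum_ax(a)\zeta_{h+1}(a)^2\le3D\omega/G=\kappa\omega.\qquad∎$$

**Proof of Lemma 4.1.** Let $B=p+q$, and suppose that $0,\dots,B-1$ are all open. Define

$$v_h(x):=w_h(x)/\kappa,\qquad v_h:=w_h/\kappa,\qquad L:=\ln(1/\kappa),\qquad \varphi_h:=\ln(\gamma_h/v_h).$$

By (4), $v_h>\theta\ge1$. We prove by induction on $h\le B-1$ that

$$\varphi_h\ge(h-s)\ln\theta-2^{-s}L\qquad\text{for all integers }0\le s\le h.\tag{6}$$

We repeatedly use $2^k-1\ge k$ for integers $k\ge0$.

*Case 1: $\ln v_h\le2^{-h}L$.* This includes $h=0$. Since $\gamma_h\ge1$ and $2^{-h}L>\ln\theta$,

$$\varphi_h\ge-2^{-h}L=(2^{h-s}-1)2^{-h}L-2^{-s}L\ge(h-s)\ln\theta-2^{-s}L.$$

*Case 2: $\ln v_h>2^{-h}L$.* Let $x=x_h^\circ$, which lies in every $\mathcal X_j$ with $j\le h$. If $v_{j+1}(x)^2\le v_j(x)$ held for all $j<h$, then $v_h^{2^h}\le v_0(x)\le1/\kappa$, which is Case 1. So let $j<h$ be the last index at which this inequality fails.

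Nestedness gives $\mathrm{gap}_j(x)\le U_j-U_h\le\gamma_hw_j$. Hence Lemma C.2 yields

$$v_h^{2^{h-j}}\le v_{j+1}(x)^2\le\frac{\mathrm{gap}_j(x)}{\kappa\gamma_j}\le\frac{\gamma_hv_j}{\gamma_j}.$$

Taking logarithms,

$$\varphi_h\ge\varphi_j+(2^{h-j}-1)\ln v_h.$$

If $j\ge s$, then (6) follows from the hypothesis for $(j,s)$. If $j<s$, the hypothesis for $(j,j)$ gives

$$
\begin{aligned}
\varphi_h&\ge-2^{-j}L+(2^{h-j}-2^{h-s})\,2^{-h}L+(2^{h-s}-1)\ln\theta\\
&\ge-2^{-s}L+(h-s)\ln\theta.
\end{aligned}
$$

This completes the induction.

Taking $h=B-1$ and $s=p$ in (6), and using $v_h>\theta$, we obtain $\gamma_{B-1}>\theta^q\kappa^{2^{-p}}$. This contradicts Lemma C.1. ∎

The proof uses the estimators only through $\mathcal E$, so it applies with any $D$ for which (2) holds.

**Proof of Theorem 4.2.** For (a), the budget gives $\theta=3\Psi^2/N\ge1$, $\kappa\ge1/\Psi$ and $\varepsilon\ge\Psi/N$. For a minimizing pair in (5),

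$$\theta^q\kappa^{2^{-p}}\ge3^q\min\{1/\lambda,N/\Psi\}\ge1+\frac1{\lambda+\varepsilon},$$

because the minimum is at least $1$. Lemmas 4.1 and 3.1 finish the proof.

For (b), assume $G<T$. Then $1/\kappa\le T$, so $p=\lceil\log_2\log_2T\rceil$ gives $\kappa^{2^{-p}}\ge1/2$. Since $\varepsilon\ge T^{-1/2}$, we have $1+1/(\lambda+\varepsilon)\le2\chi$. Apply Lemma 4.1 with $q=\lceil\log_\theta(4\chi)\rceil$. ∎

### C.2 Lower Bound

Let $k:=\lfloor(K-1)/B\rfloor$. Since $K>2B$, we have $k\ge2$ and $k\ge K/(2B)$.

**Lemma C.3.** *Let $B=p+q\ge3$ with $p\ge0$ and $q\ge2$. Suppose that $\Lambda\ge1$, $\varepsilon>0$ and $y$ satisfy*

1. $\Lambda\le y\le\Lambda^2$;
2. $y^{2^p}\le\Lambda/(4\varepsilon)$;
3. $(3\Lambda)^q(\lambda+\varepsilon)\le y/2$;
4. $1408\,B^2\varepsilon^2T\le\Lambda k$.

*Put $G:=\varepsilon T/2$. For every $B$-batch algorithm, there is a Bernoulli instance with one constraint and margin at least $\lambda$ on which $\mathbb P(\max\{R_T,V_T\}>G)>1/(16B)$.*

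**Proof.** Say that a run *fails* if $\max\{R_T,V_T\}>G$. Suppose that failure has probability at most $1/(16B)$ on each instance below. We restrict the batches one at a time and then show that the algorithm fails on a base instance.

*Step 1: parameters.* Define shifts

$$s_h:=\frac\varepsilon\Lambda\,y^{2^{p+1-h}}\quad(1\le h\le p+1),\qquad s_h:=\varepsilon\quad(h>p+1),$$

and put $\eta:=s_{p+1}=\varepsilon y/\Lambda$. Conditions 1 and 2 give $\varepsilon\le\eta\le s_h\le1/4$ for $h\le p+1$.

Define budgets and depths by $\Gamma_0:=G$, $b_0:=0$ and

$$\Gamma_\ell:=(3\Lambda)^\ell\,\frac{\Lambda G}y,\qquad b_\ell:=b_{\ell-1}+\frac{\Lambda\Gamma_{\ell-1}}T\qquad(1\le\ell\le q-1).$$

Condition 1 gives $\Gamma_\ell\ge3\Gamma_{\ell-1}$, so $Tb_\ell\le\frac32\Lambda\Gamma_{\ell-1}$. Together with Condition 3, this yields

$$G+Tb_\ell\le\Gamma_\ell\quad(\ell\ge2),\qquad(\lambda+\varepsilon)\Gamma_{q-1}\le G/6.\tag{7}$$

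Every $b_\ell$ is at most $1/4$. Indeed, if $q\ge3$, then (7) gives $b_{q-1}\le1/12$. If $q=2$, then $p\ge1$, and Conditions 1 and 2 give $b_1=\Lambda\varepsilon/2\le1/8$.

*Step 2: instances.* Form disjoint groups $\mathcal A_0,\dots,\mathcal A_{q-1}$ of $k$ arms each. Let $\mathcal F$ be the nonempty set of remaining arms. The threshold is $1/2$, and rewards and costs are independent Bernoulli variables. The base instance $I_0$ has the following means.

| Arms | Reward | Cost |
|---|---|---|
| $\mathcal A_0$ | $1/2$ | $1/2+\eta$ |
| $\mathcal A_\ell$, $\ell\ge1$ | $1/2-b_\ell$ | $1/2+\varepsilon$ |
| $\mathcal F$ | $0$ | $1/2-\lambda$ |

Let $b(a)$ be $1/2$ minus the base reward of $a$. Associate with batch $h$ the level $\ell(h):=\max\{0,h-p-1\}$.

For $a\in\mathcal A_{\ell(h)}$, the instance $I_{h,a}$ lowers the cost of $a$ to $1/2$. If $h\le p$, it also raises the reward of $a$ to $1/2+s_h$. All these instances have margin at least $\lambda$.

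Each changed mean moves by at most $s_h$ and ends in $[1/2,3/4]$. Since $\mathrm{kl}(\mu,\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$, one pull of $a$ has KL divergence at most $11s_h^2$ from $I_0$ to $I_{h,a}$.

*Step 3: events.* Let $t_h$ be the end of batch $h$, with $t_0=0$, adding empty batches if needed. Put $M_h(a):=\sum_{t\le t_h}x_t(a)$, extended additively to sets of arms, and

$$Y_{h,\ell}:=\sum_aM_h(a)\,(b(a)-b_\ell)_+.$$

This is nondecreasing in $h$ and satisfies $M_h(\mathcal F)\le4Y_{h,\ell}$. Let $E_0$ be the sure event, and let

$$E_h:=\{t_h\le\varepsilon T/s_h\}\quad(1\le h\le p),\qquad E_h:=\{Y_{h,\ell(h)}\le\Gamma_{\ell(h)}\}\quad(p<h\le B).$$

On $E_{h-1}$, we have

$$s_h^2\,M_{h-1}(\mathcal A_{\ell(h)})\le\varepsilon^2T/\Lambda.\tag{8}$$

For $h=1$ this is trivial. For $2\le h\le p+1$, it follows from $s_{h-1}=\Lambda s_h^2/\varepsilon$. For $\ell=\ell(h)\ge1$, the mass is at most $\Gamma_{\ell-1}/(b_\ell-b_{\ell-1})=T/\Lambda$.

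*Step 4: leaving the events causes failure.* Define

$$W_{h,a}:=(E_{h-1}\setminus E_h)\cap\{M_h(a)\le t_h/2\}.$$

We claim that, under $I_{h,a}$, every run in $W_{h,a}$ fails.

If $h\le p$, arm $a$ is safe and beats every other arm by at least $s_h$. Hence $R_T\ge s_ht_h/2>G$.

If $h>p$, write $\ell=\ell(h)$ and $Y=Y_{B,\ell}$. It suffices to show that a run that does not fail has $Y\le\Gamma_\ell$. Since $a$ is safe, $\mathrm{OPT}\ge1/2-b_\ell$, and so

$$G\ge R_T\ge Y-\sum_{a'}M_B(a')\,(b_\ell-b(a'))_+.$$

For $\ell=0$, this gives $Y\le G$. For $\ell\ge2$, it gives $Y\le G+Tb_\ell\le\Gamma_\ell$.

For $\ell=1$, it gives $Y\le G+b_1M_B(\mathcal A_0)$. Moreover, $V_T\le G$ implies

$$\eta M_B(\mathcal A_0)\le G+\lambda M_B(\mathcal F)\le G+4\lambda Y.$$

Now $b_1/\eta=\Gamma_1/(6G)$, $G\le\Gamma_1/3$, and $\lambda\Gamma_1\le G/6$ by (7). Therefore $Y\le\Gamma_1/2+Y/9$, so $Y\le\Gamma_1$. This proves the claim, and hence $\mathbb P_{h,a}(W_{h,a})\le1/(16B)$.

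*Step 5: change of measure.* Fix $h$ and truncate the interaction as follows. During the first $h-1$ batches, halt before any round that would push the mass of $\mathcal A_{\ell(h)}$ above the bound in (8). If this never happens, run batch $h$ and halt without revealing its feedback.

An early halt rules out $E_{h-1}$, so the truncated transcript determines $W_{h,a}$. Its expected number of revealed pulls from $\mathcal A_{\ell(h)}$ is at most $\varepsilon^2T/(\Lambda s_h^2)$. Let $\mathbb P'$ denote its law. The chain rule for KL divergence, Pinsker's inequality, Jensen's inequality and Condition 4 give

$$\frac1k\sum_{a\in\mathcal A_{\ell(h)}}\mathrm{TV}(\mathbb P_0',\mathbb P'_{h,a})\le\sqrt{\frac{11\,\varepsilon^2T}{2\Lambda k}}\le\frac1{16B}.$$

At most one arm has $M_h(a)>t_h/2$. Since $k\ge2$,

$$\tfrac12\,\mathbb P_0(E_{h-1}\setminus E_h)\le\frac1k\sum_{a\in\mathcal A_{\ell(h)}}\mathbb P_0(W_{h,a})\le\frac1{8B}.$$

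Summing over $h$ gives $\mathbb P_0(E_B)\ge3/4$.

*Step 6: contradiction.* On $E_B$, we have $M_B(\mathcal F)\le4\Gamma_{q-1}$. Under $I_0$, (7) then gives

$$V_T\ge\varepsilon T-(\lambda+\varepsilon)M_B(\mathcal F)\ge2G-\tfrac23G>G.$$

The algorithm thus fails on $I_0$ with probability at least $3/4$, a contradiction. ∎

**Proof of Theorem 4.3.** Suppose first that $\Psi^2<6N$. For $T\ge K\ge2$, every algorithm has expected regret $\Omega(\sqrt{KT})$ on some unconstrained Bernoulli instance (Auer et al., 2002). Adding zero costs and threshold $1/2$ proves the theorem in this case.

Otherwise, set

$$\Lambda:=\frac{\Psi^2}{6N}\ge1,\qquad\varepsilon:=\frac{\Psi}{200\,B^{3/2}N}.$$

Condition 4 follows from $k\ge K/(2B)$. Also $\Lambda/(4\varepsilon)\ge\Psi$, so Condition 2 holds whenever $y\le\Psi^{2^{-p}}$. We choose $p$ and $y$ according to two cases.

- Suppose that some $p\in\{0,\dots,B-2\}$ has $\Psi^{2^{-p}}\le\Lambda^2$. Take the smallest such $p$ and set $y:=\Psi^{2^{-p}}$. Then $y\ge\Lambda$, by minimality if $p\ge1$ and by $\Psi\le N$ if $p=0$. Using (5) and $q\ge2$,
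$$(3\Lambda)^q(\lambda+\varepsilon)\le2^{-q}(\Psi^2/N)^q\cdot2\max\{\lambda,\Psi/N\}\le y/2.$$
- Otherwise, take $p=B-2$, $q=2$ and $y=\Lambda^2$. Condition 3 becomes $9(\lambda+\varepsilon)\le1/2$, which holds because $\lambda\le1/20$ and $\varepsilon\le1/200$.

In both cases, Lemma C.3 gives

$$\mathbb E[\max\{R_T,V_T,0\}]\ge\frac{\varepsilon T}{32B}=\frac{K\Psi}{6400\,B^{5/2}}.\qquad∎$$

**Proof of Corollary 4.4.** Sufficiency follows from Theorem 4.2(b) with $\theta=\ln T$ and $\delta=1/T$, using its batch bound as the prescribed limit.

For necessity, we may assume $3\le B\le\ln T$, so that $K>2B$. Theorem 4.3 forces $\Psi^2/N\le\bar\theta$ for some $2\le\bar\theta\le(\ln T)^{O(1)}$. The equality in (5), with $\Psi\ge\sqrt N$ and $N\ge\sqrt T$, gives

$$\bar\theta^{\,q+1/2}\ge N^{2^{-p-1}}\min\{1/\lambda,\sqrt N\}\ge N^{2^{-p-1}}\sqrt\chi.$$

Take logarithms and apply $u\ge\log_2u$ to $u=2^{-p-1}\log_{\bar\theta}N$. This yields

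$$B=p+q\ge\tfrac12\log_{\bar\theta}\chi+\log_2\log_{\bar\theta}N-\tfrac32,$$

which has the stated order. ∎

## Appendix D: Proofs Omitted from Section 5

**Proof of Theorem 5.1.** The new $\mathcal Z_h$ is a polyhedron containing $0$ and $Gx^\diamond$, so the proof that $\mathbb P(\mathcal E)\ge1-\delta$ is unchanged. On $\mathcal E$, every nonzero plan has regret at most $G$ and is safe after normalization. It remains to count the batches.

Write $\Psi':=N^{1/(2-2^{1-B})}$ and $\kappa':=4D/(\lambda G)\ge1/\Psi'$. Suppose that $0,\dots,B-1$ are open. By (3), for $x\in\mathcal X_h$, the plan $nx+(nw_h(x)/\lambda)x^\diamond$ lies in $\mathcal Z_h$ whenever

$$n\big(\mathrm{gap}_h(x)+2w_h(x)/\lambda\big)\le G.\tag{9}$$

In particular, openness implies $w_h>\lambda G/(2T)$.

Let $\bar w_h:=\max_{h\le j<B}w_h(x_j^\circ)$. For $j>h$, the first claim of Lemma C.1 gives

$$\mathrm{gap}_h(x_j^\circ)\le U_h-\mathrm{OPT}\le2\bar w_h/\lambda.$$

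Thus (9) holds for $x=x_j^\circ$ and $n=\lambda G/(4\bar w_h)$. Jensen's inequality and (2) give $\bar w_{h+1}^2\le\kappa'\bar w_h$. Iterating from $\bar w_0\le1$,

$$\frac{w_{B-1}}{\kappa'}\le(\Psi')^{2^{1-B}}=\frac{(\Psi')^2}N.$$

However, openness gives $w_{B-1}/\kappa'>(\lambda G)^2/(8DT)=\frac98(\Psi')^2/N$, a contradiction. ∎

## Appendix E: Proofs Omitted from Section 6

In both proofs we change Steps 4 and 5 of Algorithm 1 and verify Definition A.1. Appendix C.1 then applies.

**Proof of Theorem 6.1.** Let $\Sigma(z):=\sum_az(a)\phi_a\phi_a^\top$. By Kiefer and Wolfowitz (1960), some $\nu\in\Delta_K$ has $\|\phi_a\|^2_{\Sigma(\nu)^{-1}}\le d$ for all $a$. Put $\bar z:=8\iota d\,\nu$.

Let $z_h$ maximize $\ln\det\Sigma(z+\bar z)$ over $\mathcal Z_h$. Play the plan $z_h+\bar z$, stopping if the horizon ends. Each batch costs at most $G+8\iota d+1$. With $\Sigma_h:=\Sigma(z_h+\bar z)$, first-order optimality gives

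$$\sum_az(a)\|\phi_a\|^2_{\Sigma_h^{-1}}\le d\qquad\text{for all }z\in\mathcal Z_h.$$

We use the following matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $\rho$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability $de^{-1/(8\rho)}$.

The expected Gram matrix of a full batch dominates $\Sigma_h$. After whitening by it, we may take $\rho=1/(8\iota)$. Hence the sample Gram matrix satisfies $\widehat\Sigma\succeq\Sigma_h/2$ except with probability $de^{-\iota}$.

In Step 5, use intervals of radius $\sqrt{\iota/2}\,\|\phi_a\|_{\widehat\Sigma^{-1}}$ around the least-squares predictions, making no update if $\widehat\Sigma$ is singular. Given the actions, each interval fails with probability at most $2e^{-\iota}$ by Hoeffding's inequality.

A union bound shows that, with probability at least $1-\delta$, all intervals are valid and $\zeta_{h+1}(a)^2\le4\iota\|\phi_a\|^2_{\Sigma_h^{-1}}$. Thus (2) holds with $D=9\iota d$, and the proof of Theorem 4.2(a) applies with $d$ in place of $K$. ∎

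**Proof of Theorem 6.2.** Here $\iota$ is a large enough multiple of $\ln(mSAHT/\delta)$ that all the concentration bounds below hold together with probability $1-\delta$. In particular, by Bernstein's inequality, each binomial count with mean $\mu$ is within $\sqrt{2\mu\iota}+\iota$ of $\mu$.

Let $u$ range over triples (step, state, action). Let $P(\cdot\mid u)$ be the transition law, and let $q^\pi(u)$ be the probability that policy $\pi$ visits $u$.

*Step 1: a coarse model.* We use the truncation idea of Qiao et al. (2022) and Zhang et al. (2022). We build substochastic kernels $\widehat P$ and $\widetilde P$, with visit probabilities $\hat q^\pi$ and $\tilde q^\pi$, using one batch for each of the first $H-1$ steps. The kernel $\widetilde P$ appears only in the analysis.

For every $u$ at the current step, run for $n_0$ episodes a policy $\pi_u$ maximizing $\hat q^\pi(u)$. This quantity depends only on earlier steps. Let $n(u)$ and $n(u,s')$ be the visit and transition counts in those episodes.

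- If $n(u,s')\ge c_0H^2\iota$, *keep* the transition: set $\widehat P(s'\mid u)=n(u,s')/n(u)$ and $\widetilde P(s'\mid u)=P(s'\mid u)$.
- Otherwise, *drop* it: set both entries to zero.

For a large constant $c_0$, both counts of a kept transition are within a factor $e^{1/(2H)}$ of their means. The ratio of these means is $P(s'\mid u)$. Multiplying along trajectories gives, for every $\pi$,

$$\hat q^\pi/e\le\tilde q^\pi\le e\,\hat q^\pi,\qquad\tilde q^\pi\le q^\pi.$$

A dropped transition has $n_0q^{\pi_u}(u)P(s'\mid u)=O(H^2\iota)$. Also, $\tilde q^\pi(u)\le e^2q^{\pi_u}(u)$ by the choice of $\pi_u$. So the probability that $(u,s')$ is the first dropped transition taken by $\pi$ is $O(H^2\iota/n_0)$. Summing over transitions and steps,

$$\|q^\pi-\tilde q^\pi\|_1=O(S^2AH^4\iota/n_0)\le T^{-1/2}$$

for a suitable $n_0=O(S^2AH^4\iota\sqrt T)$. This stage takes $O(S^3A^2H^5\iota\sqrt T)$ rounds. If it exhausts the horizon, the theorem already holds.

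*Step 2: the clean event.* Write $\hat q^z:=\sum_\pi z(\pi)\hat q^\pi$, and let $z_h$ maximize $\sum_u\ln(1+\hat q^z(u))$ over $\mathcal Z_h$. First-order optimality gives

$$\sum_u\frac{\hat q^z(u)}{1+\hat q^{z_h}(u)}\le SAH\qquad\text{for all }z\in\mathcal Z_h.\tag{10}$$

Build an empirical MDP from the batch, with arbitrary valid entries at unvisited triples. Let $\mathrm{err}(u)\le3$ be its $\ell_1$ transition error at $u$ plus its largest reward or cost error there.

The number of visits to $u$ is binomial with mean at least $\hat q^{z_h}(u)/e$. The argument of Lemma 3.1, with a union bound over subsets of next states, gives a constant $c_1$ such that

$$\mathrm{err}(u)^2\le\frac{c_1S\iota}{1+\hat q^{z_h}(u)}.$$

Empirical values lie in $[0,1]$. Telescoping the Bellman equations therefore bounds the error in each value of $\pi$ by

$$\sum_uq^\pi(u)\,\mathrm{err}(u)\le3T^{-1/2}+e\sum_u\hat q^\pi(u)\sqrt{\frac{c_1S\iota}{1+\hat q^{z_h}(u)}}.$$

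The learner knows the right-hand side and uses it as the radius in Step 5. Since $\sum_u\hat q^\pi(u)\le H$, Cauchy–Schwarz gives

$$\zeta_{h+1}(\pi)^2=O\Big(\frac1T+HS\iota\sum_u\frac{\hat q^\pi(u)}{1+\hat q^{z_h}(u)}\Big).$$

At an open index, every plan has $\|z\|_1\le T$. Hence (10) yields (2) with $D=O(S^2AH^2\iota)$. The proof of Theorem 4.2(b), with $\theta=\max\{2,\ln T\}$, bounds the number of remaining batches. Each of them costs at most $\sqrt{3\theta DT}+1$, which completes the proof. ∎
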